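\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\bH}{{\mathbf H}}
\newcommand{\bG}{{\mathbf G}}
\newcommand{\bL}{{\mathbf L}}
\newcommand{\bI}{{\mathbf I}}
\newcommand{\bA}{{\mathbf A}}
\newcommand{\bC}{{\mathbf C}}
\newcommand{\bM}{{\mathbf M}}
\newcommand{\bQ}{{\mathbf Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Exp}{{\mathbb E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}

\begin{document}
\title{Approximate Reciprocity of Lattice and Han--Kobayashi Coding on $K$ User Gaussian Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
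\maketitle

\begin{abstract}
This paper shows how rates on a $K$-user multiple-antenna Gaussian interference channel carry over to the reciprocal channel, in which transmitters and receivers exchange roles. The idea is to let each former receiver transmit with a density proportional to the characteristic function of the interference plus noise that it saw under lattice Gaussian inputs. For every $K$ and every channel matrix, the rates of lattice Gaussian codes and nested lattice codes, under any decoder, are achievable on the reciprocal channel up to a loss that depends only on $K$, the lattice dimensions per channel use and the shaping loss. The same holds for the $K$-user Han--Kobayashi region with Gaussian codebooks, with a loss of $\frac12\log(e(K+1))$ per stream and antenna. A loss of order $\log K$ is unavoidable. Together with a genie-MAC (multiple access channel) outer bound, this gives the sum capacity, in closed form and to within a constant gap, of all $K$-user channels whose transmitters are degraded. With single antennas these are the rank-one channels, while in general they can have any rank. It also gives the capacity region to within a constant gap in a very strong interference regime of scalar channels, with no arithmetic condition on the gains.
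\end{abstract}

\section{Introduction}
The two-user Gaussian interference channel is understood to within one bit, through the Han--Kobayashi scheme \cite{HK} and genie-aided outer bounds \cite{Kramer,ETW}. With three or more users, decoding interfering messages individually can be far from optimal, and lattice codes are used to align the interference \cite{BPT,Sridharan,OEN,Motahari}. On fully connected channels, these constructions typically need specially related gains, exclude an outage set, or give only asymptotic results. One class that is solved for every $K$ and at every power is the degraded class, in which the channel matrix has rank one. Jose and Vishwanath \cite{JV} found its sum capacity by matching successive interference cancellation (SIC) to a genie-MAC outer bound; see also \cite{Tuninetti}.

With multiple antennas, the degraded class splits in two. If the receivers can be ordered so that each can simulate the previous one, then SIC remains sum-rate optimal \cite{Farsani}. If instead the transmitters can be so ordered, no receiver need be able to decode any message but its own. The two classes are exchanged by transposing the channel matrix, and we show below that a genie-MAC bound takes the same value on both. What is missing is a coding scheme that serves as the transpose of SIC. Gaussian rate splitting is an unlikely candidate: in the related broadcast setting, its version with minimum mean square error precoding has an unbounded gap to capacity with three users \cite{LYS}. This raises the general question of which codes for an interference channel can be transposed.

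Known results on this question, usually called reciprocity or duality, fall into three families. The first is uplink-downlink duality \cite{VT,VJG}, with its extensions to integer forcing \cite{HNS} and to broadcast relay networks \cite{KRV}. Here one node encodes or decodes all the messages. The second concerns linear schemes, either beamforming \cite{GCJ} or linear codes on deterministic networks \cite{RPV}. The third consists of channels for which both directions were solved separately and the answers were found to agree to within a constant. Examples are the many-to-one and one-to-many channels \cite{BPT}, the two-user multiple-antenna channel \cite{KV}, and the two-user channel with conferencing \cite{WT}. In the last of these, Wang and Tse conjectured that lattice strategies might supply reciprocal schemes. To our knowledge, no earlier result transposes interference decoding or lattice alignment on a general $K$-user Gaussian channel.

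The first aim of this paper is such a result. We show that the rates of lattice codes with bounded dimension per channel use and bounded shaping loss (Theorem \ref{thm:lattice}), and the rates of Han--Kobayashi schemes with Gaussian codebooks (Theorem \ref{thm:HK}), are achievable on the reciprocal channel to within a gap that does not depend on the channel matrix. No channel is excluded. These are statements about classes of codes. We do not claim that the capacity region itself is always reciprocal, and in finite-alphabet networks nonlinear codes need not be reversible \cite{DZ}.

The second aim is to obtain new capacity results. We determine the sum capacity of every transmit-degraded channel to within a constant gap (Theorem \ref{thm:sum}). We also give a regime of fully connected scalar channels in which every user comes within $\frac12\log(e(K+1))$ of its interference-free capacity, even though some receivers cannot decode the interfering messages (Corollary \ref{cor:strong}).

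Our tools come from the geometry of numbers. They are Poisson summation for lattice Gaussians \cite{Banaszczyk}, an inequality of Regev and Stephens-Davidowitz \cite{RS}, and Siegel's mean value theorem \cite{Siegel}. Treating the logarithm of a theta series as a dimension follows van der Geer and Schoof \cite{GS}. Lattice Gaussian inputs are used for channel coding in \cite{LB}, and our modulo-lattice receiver is similar to that of the dirty MAC \cite{PZEK}.

Section \ref{sec:model} gives the model. Section \ref{sec:inner} develops the reciprocal inner bound, and Section \ref{sec:degraded} applies it to transmit-degraded channels. Section \ref{sec:conclusion} concludes.

\section{System Model}
\label{sec:model}
There are $K$ transmitter-receiver pairs with independent messages. Transmitter $j$ has $M_j$ antennas and receiver $i$ has $N_i$ antennas. At time $t$, receiver $i$ observes
\begin{equation}
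Y_i[t]=\sum_{j}\bH_{ij}X_j[t]+Z_i[t],
\end{equation}
where $\bH_{ij}\in\bbR^{N_i\times M_j}$ is constant and known everywhere, and the $Z_i[t]$ are independent standard Gaussian vectors. Over a block of length $n$, the inputs satisfy
\begin{equation}
\label{eq:power}
\frac1n\sum_{t=1}^n\Exp\left[X_j[t]X_j[t]^T\right]\preceq\bI .
\end{equation}
For one antenna this is the usual power constraint. Power and noise levels are absorbed in the block matrix $\bH=[\bH_{ij}]$. We write $C(\bH)$ for the capacity region and $C_\Sigma(\bH)$ for the sum capacity.

The \emph{reciprocal channel} is the one with matrix $\bH^T$,
\begin{equation}
\tilde Y_j[t]=\sum_i\bH_{ij}^T\tilde X_i[t]+\tilde Z_j[t],
\end{equation}
with inputs again subject to (\ref{eq:power}).

Two standard facts are used. For independent inputs satisfying (\ref{eq:power}), the rates $\frac1nI(X_i^n;Y_i^n)$ are achievable. Conversely, a code with error probability $\epsilon$ has $(1-\epsilon)nR_i\le I(X_i^n;Y_i^n)+\log2$, whatever the decoder.

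\subsection{Notation}
Logarithms are natural, and a negative rate is read as zero. $|\cdot|$ is the determinant of a matrix or the size of a set. We put
\[
\phi(\bA)=\tfrac12\log|\bI+\bA\bA^T|=\phi(\bA^T),
\]
with $\phi=0$ for an empty matrix. $\bH_{\ge k,\le k}$ consists of the blocks $\bH_{ij}$ with $i\ge k$ and $j\le k$, and similar subscripts are read in the same way. For a vector $x$ and a countable set $A$,
\[
\rho(x)=e^{-\|x\|^2/2},\qquad \rho(A)=\sum_{x\in A}\rho(x).
\]
A lattice $\Lambda\subset\bbR^d$ has full rank and covolume $V(\Lambda)$. Its dual is $\Lambda^\circ=\{x:\ip xu\in2\pi\bbZ\ \ \forall u\in\Lambda\}$. The \emph{lattice Gaussian} is the distribution $\gamma_\Lambda(u)=\rho(u)/\rho(\Lambda)$ on $\Lambda$. Densities and entropies on the torus $\bbR^d/\Lambda^\circ$ are taken with respect to its uniform probability measure.

\section{Reciprocal Inner Bound for $K$-user Interference Channels}
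\label{sec:inner}
The argument has two steps. To any choice of lattices and precoders we attach one number $\Theta_i$ per user. The first step shows that user $i$ cannot get much more than $\Theta_i$ from these lattices on the original channel. The second shows that it can get almost $\Theta_i$ on the reciprocal channel.

We begin with the facts that we need about lattices. By Poisson summation, for $\sigma>0$,
\begin{align}
w_\sigma(x)&:=\sum_{u\in\Lambda}\rho(\sigma u)\cos\ip ux\nonumber\\
&=\frac{(2\pi)^{d/2}}{\sigma^dV(\Lambda)}\sum_{a\in\Lambda^\circ}\rho\Big(\frac{x+a}{\sigma}\Big).\label{eq:poisson}
\end{align}
This is the density of an $\cN(0,\sigma^2\bI)$ vector reduced modulo $\Lambda^\circ$. Taking $\sigma=1$, the characteristic function of $\gamma_\Lambda$ is
\begin{equation}
\label{eq:chi}
\chi_\Lambda(x)=\rho(\Lambda^\circ+x)/\rho(\Lambda^\circ)>0.
\end{equation}
From $\chi_{\Lambda^\circ}\le1$, and from the term $a=0$ in $w_1(0)=\rho(\Lambda)$,
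\begin{equation}
\label{eq:basic}
\rho(\Lambda+x)\le\rho(\Lambda),\qquad \rho(\Lambda)\ge(2\pi)^{d/2}/V(\Lambda).
\end{equation}
Pairing $a$ with $-a$ shows that the last sum in (\ref{eq:poisson}) is at least $\rho(x/\sigma)\rho(\Lambda^\circ/\sigma)$. Hence
\begin{equation}
\label{eq:wlower}
w_\sigma(x)\ge\sigma^{-d}\rho(\Lambda)\rho(x/\sigma),\qquad\forall\sigma\ge1.
\end{equation}
The next inequality is from \cite{RS}. We repeat its short proof.

\begin{lem}
\label{lem:RS}
For any discrete subgroup $\Gamma$ of a Euclidean space and any vectors $x,y$,
\[
\rho(\Gamma+x+y)+\rho(\Gamma+x-y)\ge\frac{2\rho(\Gamma+x)\rho(\Gamma+y)}{\rho(\Gamma)}.
\]
\end{lem}
\begin{IEEEproof}
Let $F(z)$ be the vector with entries $\sum_{a\in c}\rho(a+z)^{1/2}$, indexed by the cosets $c\in\Gamma/2\Gamma$. The map $(a,b)\mapsto(a+b,a-b)$ is a bijection from $\Gamma^2$ onto the pairs that lie in a common coset. By the parallelogram law,
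\[
\rho(\Gamma+x)\rho(\Gamma+y)=\ip{F(x+y)}{F(x-y)}.
\]
The case $y=0$ gives $\|F(z)\|^2=\rho(\Gamma+z)\rho(\Gamma)$. Now use $2\ip F{F'}\le\|F\|^2+\|F'\|^2$.
\end{IEEEproof}

Fix a block length $n$. A \emph{lattice configuration} consists, for each user $j$, of a lattice $\Lambda_j\subset\bbR^{d_j}$ and a precoder $\bL_j\in\bbR^{nM_j\times d_j}$ with
\begin{equation}
\label{eq:trace}
\tr(\bL_j\bL_j^T)\le d_j.
\end{equation}
Inputs \emph{on} this configuration are of the form $X_j^n=\bL_jU_j$ plus a constant, where the $U_j\in\Lambda_j$ are independent with finite second moments. We put
\[
v_j=\Exp\|U_j-\Exp U_j\|^2,\qquad\delta_j=D(U_j\,\|\,\gamma_{\Lambda_j}),
\]
where $D$ is relative entropy.

The left side of (\ref{eq:trace}) is the energy sent by $\bL_j$ when it is driven by a white input. So (\ref{eq:trace}) holds whenever this energy respects the power constraint and $d_j\ge nM_j$. Since $d_j$ may exceed $nM_j$, the definition covers superpositions of lattice layers, and constellations sent along many real directions as in \cite{Motahari}. The lattices of different users need not be related.

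Let $\bG_{ij}=(\bI_n\otimes\bH_{ij})\bL_j$, and let $\bar U_j\sim\gamma_{\Lambda_j}$ be independent. Put $S_i=\sum_{j\ne i}\bG_{ij}\bar U_j$. Let $q_i$ be the density of $S_i+Z_i^n$, and let $p_i$ be the density of $\bG_{ii}\bar U_i+S_i+Z_i^n$. Both are even and positive, and
\begin{equation}
\label{eq:pq}
p_i(y)=\sum_{u\in\Lambda_i}\gamma_{\Lambda_i}(u)\,q_i(y-\bG_{ii}u).
\end{equation}
The number attached to user $i$ is
\begin{equation}
\Theta_i=\log\frac{q_i(0)}{p_i(0)}.
\end{equation}
It does not depend on the distributions of the $U_j$.

\begin{lem}
\label{lem:forward}
Any inputs on a lattice configuration satisfy
\[
I(X_i^n;Y_i^n)\le\Theta_i+v_i+\sum_{j\ne i}\delta_j.
\]
\end{lem}
\begin{IEEEproof}
Write $p,q,\gamma,\bG$ for $p_i,q_i,\gamma_{\Lambda_i},\bG_{ii}$. Up to a constant factor, $q(y)=\rho(\Gamma+(0,y))$, where $\Gamma$ is the discrete group of all vectors $\big((u_j)_{j\ne i},-\sum_{j\ne i}\bG_{ij}u_j\big)$ with $u_j\in\Lambda_j$. Lemma \ref{lem:RS} gives
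\[
q(y+s)+q(y-s)\ge2q(y)q(s)/q(0).
\]
Averaging over $s=\bG\bar U_i$ and using (\ref{eq:pq}),
\begin{equation}
\label{eq:f1}
p(y)\ge e^{-\Theta_i}q(y).
\end{equation}

Next, let $a\in\Lambda_i$. Then $p(y\pm\bG a)=\sum_u\gamma(u\pm a)q(y-\bG u)$ and $\gamma(u+a)\gamma(u-a)=\gamma(u)^2\rho(a)^2$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:f2}
p(y+\bG a)\,p(y-\bG a)\ge\rho(a)^2p(y)^2.
\end{equation}

Let $J=\sum_{j\ne i}\bG_{ij}U_j+Z_i^n$. Let $A=U_i-U_i'$, where $U_i'$ is an independent copy of $U_i$. Then $A$ is symmetric, it is independent of $J$, and $\Exp\|A\|^2=2v_i$. Therefore,
\begin{align*}
h(J+\bG U_i)&\le h(J+\bG A)\le-\Exp\log p(J+\bG A)\\
&\le-\Exp\log p(J)+v_i\\
&\le-\Exp\log q(J)+\Theta_i+v_i,
\end{align*}
where the last two steps use (\ref{eq:f2}) and (\ref{eq:f1}). By data processing,
\[
-\Exp\log q(J)=h(J)+D(J\|q)\le h(J)+\sum_{j\ne i}\delta_j.
\]
Since $I(X_i^n;Y_i^n)=h(J+\bG U_i)-h(J)$, the lemma follows.
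\end{IEEEproof}

We now construct the inputs for the reciprocal channel. By (\ref{eq:chi}), the characteristic function of the interference plus noise at receiver $i$,
\begin{equation}
\label{eq:qhat}
\hat q_i(\xi)=\rho(\xi)\prod_{j\ne i}\chi_{\Lambda_j}(\bG_{ij}^T\xi),\qquad\xi\in\bbR^{nN_i},
\end{equation}
is positive and integrable. Let $\xi_1,\ldots,\xi_K$ be independent, with $\xi_i$ having density proportional to $\hat q_i$, and let $\tilde X_i^n=\xi_i$. The $j$-th factor in (\ref{eq:qhat}) keeps $\bG_{ij}^T\xi_i$ close to $\Lambda_j^\circ$. Thus all the interference at the $j$-th new receiver aligns on one lattice, whatever the channel gains are.

\begin{lem}
\label{lem:reverse}
The inputs $\xi_i$ satisfy (\ref{eq:power}), and for every $j$,
\[
I(\xi_j;\tilde Y_j^n)\ge\Theta_j-\frac{d_j}2\log\big(e(K+1)\big).
\]
\end{lem}
\begin{IEEEproof}
First, we check the power. The vector $\xi_i$ is symmetric, and by Fourier inversion,
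\begin{equation}
\label{eq:inv}
\Exp\cos\ip{\xi_i}y=q_i(y)/q_i(0).
\end{equation}
Since $S_i$ is symmetric, $q_i(y)$ is a constant multiple of $\rho(y)\Exp[\rho(S_i)\cosh\ip y{S_i}]$. So (\ref{eq:inv}) is at least $\rho(y)$. Comparing second-order terms at $y=0$ gives $\Exp[\xi_i\xi_i^T]\preceq\bI$, which implies (\ref{eq:power}).

Next, we bound the misalignment. For $j\ne i$, and given $\xi_i$, draw $E_{ij}$ from the coset $\Lambda_j^\circ+\bG_{ij}^T\xi_i$ with probabilities proportional to $\rho$. By (\ref{eq:chi}), for any $b\in\bbR^{d_j}$,
\[
\Exp\big[e^{\ip b{E_{ij}}}\,\big|\,\xi_i\big]=e^{\|b\|^2/2}\,\frac{\chi_{\Lambda_j}(\bG_{ij}^T\xi_i-b)}{\chi_{\Lambda_j}(\bG_{ij}^T\xi_i)}.
\]
When we average over $\xi_i$, the denominator cancels the $j$-th factor of (\ref{eq:qhat}). Write each $\chi_{\Lambda_k}$ as an expectation over $\bar U_k$ and evaluate the Gaussian integral over $\xi$. The result is
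\[
\Exp e^{\ip b{E_{ij}}}=e^{\|b\|^2/2}\,\frac{\Exp[\rho(S_i)\cos\ip b{\bar U_j}]}{\Exp[\rho(S_i)]}\le e^{\|b\|^2/2}.
\]
Hence $E_{ij}$ has zero mean and $\Exp\|E_{ij}\|^2\le d_j$.

Last, we bound the rate. Receiver $j$ generates a standard Gaussian vector $Z'\in\bbR^{d_j}$ and forms
\begin{align*}
\bar Y&=(\bL_j^T\tilde Y_j^n+Z')\bmod\Lambda_j^\circ=(\bG_{jj}^T\xi_j+W)\bmod\Lambda_j^\circ,\\
W&=Z'+\bL_j^T\tilde Z_j^n+\sum_{i\ne j}E_{ij}.
\end{align*}
The $K+1$ terms of $W$ have zero mean and are independent of each other and of $\xi_j$. By (\ref{eq:trace}), $\Exp\|W\|^2\le(K+1)d_j$. Using (\ref{eq:wlower}) for $\Lambda_j$ with $\sigma^2=K+1$,
\begin{align}
h(W\bmod\Lambda_j^\circ)&\le-\Exp\log w_\sigma(W)\nonumber\\
&\le\frac{d_j}2\log\big(e(K+1)\big)-\log\rho(\Lambda_j).\label{eq:noise}
\end{align}
By (\ref{eq:poisson}), (\ref{eq:inv}) and (\ref{eq:pq}), the density of $(\bG_{jj}^T\xi_j+Z')\bmod\Lambda_j^\circ$ at $x$ is
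\[
\sum_{u\in\Lambda_j}\rho(u)\frac{q_j(\bG_{jj}u)}{q_j(0)}\cos\ip ux\le\rho(\Lambda_j)e^{-\Theta_j}.
\]
Adding the other terms of $W$ preserves this bound on the density. So $h(\bar Y)\ge\Theta_j-\log\rho(\Lambda_j)$. Together with (\ref{eq:noise}) and
\[
I(\xi_j;\tilde Y_j^n)\ge I(\xi_j;\bar Y)=h(\bar Y)-h(W\bmod\Lambda_j^\circ),
\]
this proves the lemma.
\end{IEEEproof}

The terms $v_j$ and $\delta_j$ are small for the usual lattice codes. A \emph{nested lattice code} \cite{EZ} has a coarse lattice $\Lambda'\subset\Lambda$, scaled so that its Voronoi cell $\cV$ has second moment one per dimension. Given a dither $z$, which is uniform on $\cV$ and known everywhere, the codeword is uniform on $(\Lambda+z)\cap\cV$. The normalized second moment of $\Lambda'$ is then $g=V(\Lambda')^{-2/d}$, and it equals $1/12$ for a cubic cell.

\begin{lem}
\label{lem:shaping}
A lattice Gaussian has $\delta=0$ and $v\le d$. A nested lattice code, suitably translated for each dither, has on average over the dither $v\le d$ and $\delta\le\frac d2\log(2\pi e^3g)$.
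\end{lem}
\begin{IEEEproof}
For $U\sim\gamma_\Lambda$, (\ref{eq:basic}) gives
\[
\Exp e^{\ip bU}=e^{\|b\|^2/2}\rho(\Lambda-b)/\rho(\Lambda)\le e^{\|b\|^2/2},
\]
so $v\le d$.

In a nested code, the codeword is uniform on $\cV$ when the dither is not fixed, so $v$ averages to at most $d$. Now fix the dither. The mean squared distance between two independent codewords is $2v$. So there is a codeword whose subtraction leaves $U\in\Lambda$ with $\Exp\|U\|^2\le2v$. By (\ref{eq:basic}), $\rho(\Lambda)\le|\Lambda/\Lambda'|\,\rho(\Lambda')$, and therefore
\[
\delta=\log\rho(\Lambda)+\tfrac12\Exp\|U\|^2-\log|\Lambda/\Lambda'|\le v+\log\rho(\Lambda').
\]
By the symmetry of $\cV$ and Jensen's inequality,
\begin{align*}
(2\pi)^{d/2}&=\sum_{u\in\Lambda'}\int_\cV\rho(u+x)\,dx\\
&\ge\rho(\Lambda')\int_\cV\rho(x)\,dx\ge\rho(\Lambda')V(\Lambda')e^{-d/2}.
\end{align*}
Thus $\log\rho(\Lambda')\le\frac d2\log(2\pi eg)$, as required.
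\end{IEEEproof}

Lemmas \ref{lem:forward}--\ref{lem:shaping} give the first main result. For nested codes, Lemma \ref{lem:forward} is applied to each value of the dithers and averaged. This is possible because $\Theta_i$ does not depend on them.

\begin{thm}
\label{thm:lattice}
Consider any channel $\bH$, any block length $n$, and any inputs on a lattice configuration. Let $R_i=\frac1nI(X_i^n;Y_i^n)$. Then $(R_i-\Delta_i)_{i=1}^K\in C(\bH^T)$, where
\[
n\Delta_i=\frac{d_i}2\log\big(e(K+1)\big)+v_i+\sum_{j\ne i}\delta_j.
\]
For lattice Gaussian inputs, one may take
\[
\Delta_i=\frac{d_i}{2n}\log\big(e^3(K+1)\big).
\]
For nested lattice codes, with $R_i$ conditioned on the dithers, one may take this value plus $\sum_{j\ne i}\frac{d_j}{2n}\log(2\pi e^3g_j)$.
\end{thm}

\begin{rem}
As the lattices become fine, $\xi_i$ becomes Gaussian, with covariance equal to the inverse of the covariance of the interference plus noise. This is the whitening used in the reciprocity of beamforming \cite{GCJ}. In general, completing the square in (\ref{eq:qhat}) shows that $\xi_i$ is a linear image of a lattice Gaussian plus an independent Gaussian vector. So the reciprocal scheme is again a lattice scheme.
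\end{rem}

We turn to random Gaussian codebooks. A \emph{Han--Kobayashi scheme} over $\ell$ channel uses splits message $j$ into a nonempty finite set $\cS_j$ of streams. Let $\cS$ be the disjoint union of these sets. Stream $s\in\cS_j$ has rate $r_s$ per $\ell$ uses and is sent as $\bL_sU_s$, where $U_s$ is standard Gaussian and $\bL_s$ is an $\ell M_j\times\ell M_j$ matrix. The sum of the streams of each user satisfies (\ref{eq:power}). For $\cU\subseteq\cS$, put $r(\cU)=\sum_{s\in\cU}r_s$ and
\[
f_i(\cU)=\phi\big([\bG_{is}]_{s\in\cU}\big),\quad\bG_{is}=(\bI_\ell\otimes\bH_{ij})\bL_s\ \text{ for }s\in\cS_j.
\]
Receiver $i$ treats a set $\cN_i\subseteq\cS\setminus\cS_i$ as noise and decodes the other streams jointly. This requires
\begin{equation}
\label{eq:HK}
r(\cU)\le f_i(\cU\cup\cN_i)-f_i(\cN_i)
\end{equation}
for all $\cU\subseteq\cS\setminus\cN_i$ that meet $\cS_i$. User $i$ has rate $R_i=r(\cS_i)/\ell$. Since $\ell$ is arbitrary, the closure of these rates includes coded time sharing and power control.

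\begin{lem}
\label{lem:siegel}
Given a Han--Kobayashi scheme and an integer $m\ge2$, there is a lattice configuration of block length $n=m\ell$ with $d_j=n|\cS_j|M_j$ and
\[
\Theta_i\ge nR_i-\log\big(2^{|\cS|+1}K\big),\qquad\forall i.
\]
\end{lem}
\begin{IEEEproof}
For $s\in\cS_j$, take a lattice $\Lambda_s\subset\bbR^{nM_j}$ of covolume $(2\pi)^{nM_j/2}e^{-mr_s}$. Let $\Lambda_j$ be the direct sum of these lattices, and let $\bL_j=[\bI_m\otimes\bL_s]_{s\in\cS_j}$. Then $\tr(\bL_j\bL_j^T)\le nM_j\le d_j$. Define
\[
T_i(\cU)=\sum_{u\in\bigoplus_{s\in\cU}\Lambda_s}\rho(u)\,\rho\Big(\sum_{s\in\cU}(\bI_m\otimes\bG_{is})u_s\Big).
\]
Evaluating $p_i(0)$ and $q_i(0)$ gives
\begin{equation}
\label{eq:thetaT}
e^{\Theta_i}=\rho(\Lambda_i)\,T_i(\cS\setminus\cS_i)\,/\,T_i(\cS).
\end{equation}

Let $\mu_i$ be the maximum of $r(\cU)-f_i(\cU)$ over $\cU\subseteq\cS$. We claim that it is attained by a set disjoint from $\cS_i$. Suppose that $\cU$ meets $\cS_i$, and let $\cU'=\cU\cap\cN_i$. By (\ref{eq:HK}) and the submodularity of $f_i$,
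\[
r(\cU\setminus\cU')\le f_i(\cU\cup\cN_i)-f_i(\cN_i)\le f_i(\cU)-f_i(\cU').
\]
So $\cU'$ does at least as well as $\cU$, which proves the claim.

The sum $T_i(\cU)$ equals $\rho$ of a lattice whose covolume is $e^{mf_i(\cU)}\prod_{s\in\cU}V(\Lambda_s)$. By (\ref{eq:basic}), $T_i(\cU)\ge e^{m(r(\cU)-f_i(\cU))}$. Also, $T_i$ increases with $\cU$. Hence, for any choice of the lattices,
\begin{equation}
\label{eq:lowerT}
T_i(\cS\setminus\cS_i)\ge e^{m\mu_i},\qquad\rho(\Lambda_i)\ge e^{mr(\cS_i)}.
\end{equation}

Siegel's theorem \cite{Siegel} gives, in every dimension at least two, a random lattice of covolume $V$ with $\Exp\sum_{u\ne0}\psi(u)=V^{-1}\int\psi$ for every integrable $\psi\ge0$. Draw the $\Lambda_s$ independently in this way. Group the terms of $T_i(\cS)$ by the set $\cU=\{s:u_s\ne0\}$, and apply the theorem to each $s\in\cU$ in turn. We get
\[
\Exp T_i(\cS)=\sum_{\cU\subseteq\cS}e^{m(r(\cU)-f_i(\cU))}\le2^{|\cS|}e^{m\mu_i}.
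\]
By Markov's inequality, some choice has $T_i(\cS)\le2^{|\cS|+1}Ke^{m\mu_i}$ for all $i$. Substituting this and (\ref{eq:lowerT}) in (\ref{eq:thetaT}) finishes the proof.
\end{IEEEproof}

Applying Lemma \ref{lem:reverse} and letting $m\to\infty$ gives the second main result.

\begin{thm}
\label{thm:HK}
Let $(R_1,\ldots,R_K)$ be the rates of a Han--Kobayashi scheme with Gaussian codebooks on any channel $\bH$. Then
\[
\Big(R_i-\frac{|\cS_i|M_i}2\log\big(e(K+1)\big)\Big)_{i=1}^K\in C(\bH^T).
\]
\end{thm}

Streams of one user that are decoded by the same receivers can be merged without violating (\ref{eq:HK}). So one may always take $|\cS_i|\le2^{K-1}$, and the whole Gaussian Han--Kobayashi region carries over with a gap that depends only on $K$ and the numbers of antennas.

\begin{rem}
A loss of order $\log K$ is necessary, even with one antenna and one stream per user. Let $K\ge2$, let $h_{ii}=\sqrt K$ for all $i$ and $h_{i1}=1$ for $i\ge2$, and let all other gains vanish. Treating interference as noise gives every user at least $\frac12\log(K/2)$.

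Suppose that all users have rate $R$ on $\bH^T$. For $i\ge2$, Fano's inequality shows that $\tilde X_i^n+\tilde Z_i^n/\sqrt K$ has entropy power at least $e^{2R}/K-o(1)$. Split $\tilde Z_1^n$ into $K$ independent parts of equal variance. By the entropy power inequality, the interference plus noise at receiver 1 has entropy power at least $e^{2R}/2-o(1)$. Its output has variance at most $2K$. So $R\le\frac12\log(4K)-R$, and some user loses at least $\frac14\log(K/16)$.
\end{rem}

Read with $\bH$ and $\bH^T$ exchanged, Theorem \ref{thm:HK} is an explicit inner bound for every channel. The simplest case has one full-power stream per user on $\bH^T$ and $\cN_j=\emptyset$. For scalar channels it gives the following.

\begin{cor}
\label{cor:strong}
Suppose that all nodes have one antenna, and that for every $j$ and every set $\cU$ of users containing $j$,
\begin{equation}
\label{eq:strong}
\prod_{i\in\cU}(1+h_{ii}^2)\le1+\sum_{i\in\cU}h_{ij}^2.
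\end{equation}
Then all users can simultaneously come within $\frac12\log(e(K+1))$ of their interference-free capacities $\frac12\log(1+h_{ii}^2)$.
\end{cor}

The classical condition for decoding all messages concerns the rows of $\bH$, whereas (\ref{eq:strong}) concerns the columns. For example, (\ref{eq:strong}) holds if $1+h_{ii}^2=P$ and $h_{ij}^2\ge P^{i+1}$ for all $i\ne j$. Receiver 1 may then hear all its interferers at power about $P^2$, which for $K\ge3$ and large $P$ is too weak to decode their messages. The gains need not be symmetric as in \cite{Sridharan,OEN}, and none are excluded.

\section{Sum Capacity of $K$-user Transmit-Degraded Interference Channels}
\label{sec:degraded}
Let $\bC_j$ be the $j$-th block column of $\bH$. We call the channel \emph{transmit-degraded} if, after relabeling the users,
\begin{equation}
\label{eq:degraded}
\bC_1\bC_1^T\preceq\bC_2\bC_2^T\preceq\cdots\preceq\bC_K\bC_K^T.
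\end{equation}
This says that each transmitter can reproduce, at all receivers at once, any signal of the previous one. With single antennas, (\ref{eq:degraded}) means that $\bH$ has rank at most one. In general, it includes $\bH_{ij}=b_j\bA_i$ for arbitrary scalars $b_j$ and arbitrary matrices $\bA_i$. Such a channel can have any rank, and its receivers need not be comparable.

Let $\omega_k=\rank\bH_{kk}$ and $\bQ_k=\sum_{i>k}\bH_{ik}^T\bH_{ik}$, and define
\begin{align}
c_k&=\phi(\bH_{\ge k,k})-\phi(\bH_{>k,k})\nonumber\\
&=\tfrac12\log\left|\bI+\bH_{kk}(\bI+\bQ_k)^{-1}\bH_{kk}^T\right|.\label{eq:ck}
\end{align}

\subsection{Achievability}
We transpose the SIC scheme. On the reciprocal channel, receiver $k$ observes $\tilde Y_k=\bC_k^T\tilde X+\tilde Z_k$. By (\ref{eq:degraded}), $\tilde Y_i$ is a stochastically degraded version of $\tilde Y_k$ for $i\le k$. With standard Gaussian inputs, therefore,
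\[
c_i=I(\tilde X_i;\tilde Y_i|\tilde X_{<i})\le I(\tilde X_i;\tilde Y_k|\tilde X_{<i}),\qquad i\le k.
\]
Conditioning on further independent inputs can only increase the right side. By the chain rule, for every $\cU\subseteq\{1,\ldots,k\}$,
\[
\sum_{i\in\cU}c_i\le I(\tilde X_\cU;\tilde Y_k|\tilde X_{\{1,\ldots,k\}\setminus\cU}).
\]
This is (\ref{eq:HK}) for $\bH^T$, with one stream per user and $\cN_k=\{k+1,\ldots,K\}$. By Theorem \ref{thm:HK}, the rates $c_k-\frac{N_k}2\log(e(K+1))$ are achievable on $\bH$.

To replace $N_k$ by $\omega_k$, first let each receiver $k$ project its output onto the column space of $\bH_{kk}$, and drop the users with $\omega_k=0$. This preserves (\ref{eq:degraded}) and $\bH_{kk}^T\bH_{kk}$, and it does not increase $\bQ_k$. So it does not decrease $c_k$. Hence the rates
\begin{equation}
\label{eq:ach}
R_k=c_k-\frac{\omega_k}2\log\big(e(K+1)\big),\qquad 1\le k\le K,
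\end{equation}
are achievable.

\subsection{Outer Bound}
We use the genie-MAC argument of \cite{Kramer,JV} in the explicit form given by Tuninetti \cite{Tuninetti}, with independent noises. Define
\[
B(\bH)=\sum_{k=1}^K\big[\phi(\bH_{\ge k,\le k})-\phi(\bH_{>k,\le k})\big].
\]

\begin{lem}
\label{lem:outer}
For every channel $\bH$, both $C_\Sigma(\bH)$ and $C_\Sigma(\bH^T)$ are at most $B(\bH)$.
\end{lem}
\begin{IEEEproof}
Give $X_{>k}^n$ and $Y_{>k}^n$ to receiver $k$. By Fano's inequality,
\begin{align*}
n\sum_kR_k-o(n)&\le\sum_k\big[h(Y_{\ge k}^n|X_{>k}^n)-h(Y_{\ge k}^n|X_{\ge k}^n)\big]\\
&=\sum_k\big[h(Y_k^n|Y_{>k}^n,X_{>k}^n)-h(Z_k^n)\big],
\end{align*}
where the equality follows by shifting the index in the negative terms.

In the $k$-th term, remove the contribution of $X_{>k}^n$ from the outputs. Then subtract from $Y_k[t]$ the linear function of $Y_{>k}[t]$ that is its best estimate under standard Gaussian inputs. The inputs are independent and satisfy (\ref{eq:power}), so the time-averaged error covariance is at most its value under those Gaussian inputs. Since the Gaussian distribution maximizes entropy, the $k$-th term is at most $n[\phi(\bH_{\ge k,\le k})-\phi(\bH_{>k,\le k})]$. Thus $C_\Sigma(\bH)\le B(\bH)$.

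Applying this to $\bH^T$ with the users in reverse order gives
\[
C_\Sigma(\bH^T)\le\sum_k\big[\phi(\bH_{\ge k,\le k})-\phi(\bH_{\ge k,<k})\big].
\]
Another shift of index shows that the right side is $B(\bH)$.
\end{IEEEproof}

Now assume (\ref{eq:degraded}). The $k$-th term of $B(\bH)$ is half the log-determinant of the Schur complement of $\bI+\bM$ on the block of receiver $k$, where
\[
\bM=\sum_{j\le k}\bH_{\ge k,j}\bH_{\ge k,j}^T\preceq k\,\bH_{\ge k,k}\bH_{\ge k,k}^T.
\]
Schur complements are monotone, and $(k^{-1}\bI+\bQ_k)^{-1}\preceq k(\bI+\bQ_k)^{-1}$. So this term is at most
\begin{equation}
\label{eq:out}
\tfrac12\log\left|\bI+\bH_{kk}(k^{-1}\bI+\bQ_k)^{-1}\bH_{kk}^T\right|\le c_k+\frac{\omega_k}2\log k.
\end{equation}

\subsection{Sum Capacity}
Combining (\ref{eq:ach}) with Lemma \ref{lem:outer} and (\ref{eq:out}) gives the following.

\begin{thm}
\label{thm:sum}
Consider any $K$-user Gaussian interference channel that satisfies (\ref{eq:degraded}), with inputs subject to (\ref{eq:power}). Let $c_k$ be as in (\ref{eq:ck}) and let $\omega_k=\rank\bH_{kk}$. Then
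\[
-\sum_k\frac{\omega_k}2\log\big(e(K+1)\big)\le C_\Sigma(\bH)-\sum_kc_k\le\sum_k\frac{\omega_k}2\log k.
\]
\end{thm}

\begin{rem}
For $h_{ij}=a_ib_j$, the sum $\sum_kc_k$ is the expression of \cite{JV} with the roles of the $a_i$ and the $b_j$ exchanged. For that case the result of \cite{JV} is exact, and hence sharper. Theorem \ref{thm:sum} gives up a constant and in return covers channels with any number of degrees of freedom.
\end{rem}

\begin{rem}
The argument is not tied to (\ref{eq:degraded}). By Lemma \ref{lem:outer}, if a code covered by Theorem \ref{thm:lattice} or Theorem \ref{thm:HK} comes within a constant of $B(\bH)$ on either $\bH$ or $\bH^T$, then $B(\bH)$ is the sum capacity of both, to within that constant plus the losses in the theorem.
\end{rem}

\section{Conclusion}
\label{sec:conclusion}
We showed that lattice codes with bounded dimension per channel use and bounded shaping loss, as well as Han--Kobayashi schemes with Gaussian codebooks, can be transposed on every $K$-user Gaussian interference channel at a loss that does not depend on the channel gains. Transposing successive interference cancellation meets a genie-MAC bound to within a constant, and so gives the approximate sum capacity of all transmit-degraded channels in closed form. The method gives no constant-gap guarantee for codes outside these classes.

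\end{document}
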